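# FROM RESIDUAL COVERAGE TO BASIL: THE OPTIMAL MEMORY OF SOFTMAX ATTENTION ON EVERY CONTEXT AND AT EVERY ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient attention replaces the key–value cache with random features, retained tokens, or a recurrent state. Existing analyses bound the error of one such design, or the memory needed on the worst context. We determine how much memory a *given* context needs and which design attains it. The governing quantity is residual coverage: how well token sampling covers the part of an attention row that a feature bank cannot express. For any keys, queries, and error tolerances, a sum of logarithms of residual coverages gives the fewest bits with which a randomized summary can handle all bounded values, up to universal factors in bits and in error. In particular, every $B$-bit summary of $d_v$-dimensional values is matched, within a factor 28 in error, by $B/d_v$ exponential features and $B/d_v$ sampled tokens. This leads to BASIL, a single causal algorithm that needs no training and no advance knowledge of the keys or the accuracy. On $L$ tokens, it keeps $M$ features drawn from the query distribution and $O(M\log(LM))$ tokens. At every prefix, it matches every $B$-bit summary designed with hindsight, up to a constant factor in error, on all but a $B/(d_vM)$ fraction of queries and outside a small failure probability. Up to logarithmic factors, no causal algorithm with $d_vM$ bits can reduce this fraction.

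## 1 INTRODUCTION

A softmax attention head answers each query with a weighted average of all earlier values, so its memory grows with the context. Random-feature methods bound this memory by keeping running sums for a fixed *bank* of exponential features (Choromanski et al., 2021). Cache-compression methods keep selected tokens, and recurrent models keep a learned state. Each must meet some output accuracy within a memory budget.

Anonymous (2027) analyzes the first family through *proposal coverage*, the $\chi^2$ mismatch between the sampling distribution and the regions that contribute to an attention row. That work derives the exact output risk of independent features at a finite budget and fits a Gaussian-mixture proposal, MINT, to it. Two questions remain. First, good coverage is sufficient for one family of estimators, but the best proposal could still be far from the best memory. Second, the proposal is frozen before the context arrives, and the input-adaptive proposals in that paper's Table 1 are not causal.

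Worst-case theory does not settle either question. Its bounds are exponential in query and key norms, and at the norms of trained models they can exceed the context length (Chen et al., 2026b). What is needed is the optimal memory for the keys actually present, with all encodings allowed to compete.

We show that coverage gives this optimum once it is applied to a residual (Section 3). A bank reproduces exactly every attention row in its linear span. The span also determines a canonical proposal over tokens, its Lewis weights. Any other row is approximated by subtracting an element of the span and sampling what remains. Our main observation is a converse. A poorly covered residual enlarges the volume of the set of possible outputs, and every encoding must pay for that volume in bits.

The converse also shows how to choose the bank. Only a few queries in any sequence can be poorly covered by their predecessors, so a bank of random queries covers most future ones. Lewis weights do not depend on the softmax normalizers, and they only decrease as tokens arrive. The token sample can therefore be maintained by eviction. We call the result BASIL, for Bank And Sample with Importance from Lewis weights (Section 4).

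Our contributions are as follows.

1. **An optimal-memory law.** We determine the memory of every fixed context at every accuracy, up to universal constants. A bank plus a token sample attains it (Section 3).
2. **BASIL.** One causal algorithm competes with all summaries simultaneously, in any dimension. Its number of stored vectors exceeds the competitor's bits per value coordinate by a logarithmic factor that does not depend on the accuracy (Section 4).
3. **Sharpness.** Neither the bank nor the sample suffices alone, and BASIL's fraction of poorly served queries is unavoidable up to logarithms (Section 5).

## 2 RELATED WORK

**Random features and hybrids.** Likhosherstov et al. (2023) and Sernau et al. (2024) optimize kernel variance, and LARA adapts its proposals to the input (Zheng et al., 2022). Nonnegative kernels alone can need exponentially many features on three tokens (Opazo, 2026). Scatterbrain combines sparse and low-rank terms (Chen et al., 2021), EVA uses control variates and has a causal form (Zheng et al., 2023), and Zweiger et al. (2026) fit a compact cache to reference queries. Combining features with tokens is thus an established idea. Our contribution is its optimality among all summaries.

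**Memory bounds.** Kochetkova et al. (2025), Liberty et al. (2026), and Chen et al. (2026a) study the worst case under norm constraints, where the bounds are now nearly tight. Chen et al. (2026b) show that importance sampling is nearly optimal among weighted token subsets under bounded query–key similarity, at constant error. Closest in aim are Haverbeck et al. (2026), who study the minimax risk of sparse token reweightings, and Sui et al. (2026), who study approximation rank. Each concerns one form of representation. We know of no earlier characterization that holds for each context, against all encodings, with universal constants.

**Geometry and sampling.** Fat-shattering dimensions determine covering numbers up to factors polylogarithmic in the number of queries and the accuracy (Alon et al., 1997; Rudelson & Vershynin, 2006). The resulting encoders search a net. Volume lower bounds for linear queries also appear in differential privacy (Hardt & Talwar, 2010). We use Lewis weights (Lewis, 1978), the comparison argument of Cohen & Peng (2015), and determinant inequalities of Ball (1991) and Barthe (1998). Our read-out is a split-sample regression estimator (Cassel et al., 1976), related to active $\ell_1$ regression (Chen & Dereziński, 2021; Parulekar et al., 2021). Our eviction rule adapts resparsification (Kyng et al., 2017). Woodruff & Yasuda (2023) study online Lewis sampling without eviction.

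## 3 FROM RESIDUAL COVERAGE TO OPTIMAL MEMORY

Section 3.1 defines residual coverage. Sections 3.2 and 3.3 show that it bounds memory from both sides, and Section 3.4 places existing methods in the comparison. Proofs are in Appendix A.

Fix keys $y_1,\dots,y_t\in\mathbb R^d$ and a set $\mathcal X$ of queries. With $K(x,y)=e^{x^\top y}$, the attention row and output are

$$\alpha_j(x)=\frac{K(x,y_j)}{\sum_{i\le t}K(x,y_i)},\qquad o(x)=\sum_{j\le t}\alpha_j(x)v_j .$$

Values lie in $[-1,1]^{d_v}$. On this space, $\|\cdot\|$ denotes the Euclidean norm divided by $\sqrt{d_v}$. We write $\log^+z=\max\{0,\log_2z\}$.

A *$B$-bit summary* maps the values and a random seed to one of at most $2^B$ states. A decoder maps the state, the seed, and a query to an estimate $\widehat o(x)$. Both maps are arbitrary measurable functions and may use all keys at no cost. The summary has *tolerance* $\varepsilon:\mathcal X\to(0,\infty)$ if

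$$\mathbb E\|\widehat o(x)-o(x)\|\le\varepsilon(x)\qquad\text{for every }x\in\mathcal X\text{ and all values}. \tag{1}$$

Let $B^\star(\varepsilon)$ be the infimum of such $B$.

### 3.1 From a bank to a token proposal

A feature $\omega$ stores $z=\sum_jK(\omega,y_j)$ and $S=\sum_jK(\omega,y_j)v_j$. A bank therefore evaluates $\sum_jf_jv_j$ exactly for every $f$ in the span $F\subseteq\mathbb R^t$ of its attention rows.

Let $m=\dim F$. Lewis (1978) proved that there are weights $u_j\ge0$ and vectors $w_j\in\mathbb R^m$ such that

$$F=\{(u_j\langle\theta,w_j\rangle)_j:\theta\in\mathbb R^m\},\qquad\sum_ju_jw_jw_j^\top=I_m, \tag{2}$$

where $\|w_j\|_2=1$ if $u_j>0$ and $w_j=0$ otherwise. These *Lewis weights* $u(F)$ are unique and sum to $m$, so $u/m$ is a proposal over tokens. We call $\theta$ the coordinates of the corresponding element of $F$.

For $r\in\mathbb R^t$ and any $u\ge0$, define

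$$\chi_u(r)=\Big(\sum_j r_j^2/u_j\Big)^{1/2},\qquad\|r\|_u=\min_{r=r'+r''}\big\{\|r'\|_1+\chi_u(r'')\big\}, \tag{3}$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. For $m$ draws from a proposal $q$, we have $\chi_{mq}(\alpha)^2=(1+\chi^2(\alpha\|q))/m$. This is the token version of the coverage coefficient in Anonymous (2027). The norm $\|\cdot\|_u$ also allows a part $r'$ to be ignored at the price of its mass. The *residual coverage* of a row $a$ is

$$\Delta(a\mid F)=\min_{f\in F}\|a-f\|_{u(F)}. \tag{4}$$

Smaller values mean better coverage.

**Lemma 1 (Lewis proposals).** *Let $u=u(F)$. Products of vectors are taken entrywise.*

*(a) If $F\subseteq F'$, then $u\le u(F')$. Hence $\Delta(a\mid F')\le\Delta(a\mid F)$.*

*(b) Restricting $F$ to a subset of the tokens can only increase their Lewis weights.*

*(c) For every $r$, $\|\sum_jr_jw_j\|_2\le\|r\|_u$.*

*(d) If $s\ge0$ and $\frac12I\preceq\sum_js_ju_jw_jw_j^\top\preceq2I$, then $su/2\le u(sF)\le2su$.*

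### 3.2 How uncovered residuals force memory

Definition (4) describes the error of one particular estimator. The next result shows that it constrains all estimators.

**Proposition 1 (Coverage converse).** *Let $a_1,\dots,a_k\in\mathbb R^t$ be arbitrary. Suppose a $B$-bit summary estimates each $\sum_ja_{ij}v_j$ with tolerance $\varepsilon_i$. Then*

$$\sum_{i=1}^k\log^+\frac{\Delta\big(a_i\mid\operatorname{span}(a_1,\dots,a_{i-1})\big)}{7\varepsilon_i}\le\frac B{d_v}. \tag{5}$$

The proof tracks a determinant that bounds the volume of the possible outputs from below. A new independent row adds exactly one unit of Lewis weight and removes none. As a result, it multiplies the determinant by at least a constant times its residual coverage.

### 3.3 A two-sided law for memory

Taking the best sequence in (5) gives

$$\Gamma(\varepsilon)=\sup_{k;\ x_1,\dots,x_k\in\mathcal X}\ \sum_{i=1}^k\log^+\frac{\Delta\big(\alpha(x_i)\mid\operatorname{span}(\alpha(x_1),\dots,\alpha(x_{i-1}))\big)}{\varepsilon(x_i)}. \tag{6}$$

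**Theorem 1 (Optimal memory of a context).** *For all keys, query sets, value dimensions, and tolerances,*

$$d_v\,\Gamma(7\varepsilon)\ \le\ B^\star(\varepsilon)\ \le\ 10\,d_v\,\Gamma(\varepsilon/5). \tag{7}$$

*The upper bound is attained by a quantized feature bank and a token sample.*

The construction repeatedly adds a nearly worst-covered query to the bank. One such greedy run certifies both an upper and a lower bound, so no search over sequences is needed. Without quantization, it gives the following simulation.

**Corollary 1 (Every summary can be replaced by a bank and a sample).** *Suppose some $B$-bit summary has tolerance $\varepsilon$. Then there is a bank of $m\le B/d_v$ queries whose exact outputs, together with $m$ independent tokens from its Lewis proposal, admit a read-out that is linear in the values and satisfies*

$$\mathbb E\|\widehat o(x)-o(x)\|^2\le\big(28\,\varepsilon(x)\big)^2\qquad\text{for every }x\in\mathcal X\text{ and all values}.$$

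No factor depends on the dimension, temperature, context length, number of queries, or accuracy. The proofs apply to arbitrary real rows. Theorem 1 therefore also determines the public-coin one-way communication cost of estimating any family of linear functionals on a cube.

### 3.4 A common class of competitors

Table 1 lists familiar summaries. Consider a positive-feature bank with any proposal, sampled independently or orthogonally. Its output is a convex combination of the ratios $S/z$, with coefficients that do not depend on the values. Storing these ratios with $p$ bits per entry adds at most $2^{-p}$ to its error. The results above thus apply to its actual finite-budget risk, maximized over values.

Table 1: **Existing memories are summaries.** Entries are stored with $p$ bits. Anything computed from the keys alone is free.

| Method | Value-dependent state | $B/d_v$ |
|---|---|---|
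| FAVOR+, FAVOR#, MINT | $r$ feature averages | $rp$ |
| Eviction or merging by key scores | $r$ value vectors | $rp$ |
| Gated or nonlinear recurrence | $r\times d_v$ matrix | $rp$ |
| Value quantization | all $t$ values | $tp$ |

## 4 BASIL: FROM KNOWN KEYS TO CAUSAL EVALUATION

The construction in Section 3 uses all keys to choose its bank, proposal, and read-out. BASIL sees each of $L$ tokens once and must store every key that it later uses. It needs only samples from a query distribution $\mu$. The key sequence is arbitrary but fixed, and a subscript $t$ indicates the prefix of length $t$.

### 4.1 A frozen bank with an adaptive proposal

BASIL keeps two weighted caches. The first fits the query's row to the bank, and the second estimates the residual. For $\delta\in(0,1)$, each has capacity

$$n=\lceil28M\ln(4LM/\delta)\rceil. \tag{8}$$

**Algorithm 1** BASIL

1. Draw $\omega_1,\dots,\omega_M$ independently from $\mu$. Set $z_i=0$ and $S_i=0$, and start with two empty caches.
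2. When $(y_t,v_t)$ arrives, add $K(\omega_i,y_t)$ to $z_i$ and $K(\omega_i,y_t)v_t$ to $S_i$ for every $i$. Insert the token into both caches with weight 1.
3. For a cache with weights $s$, let $\widehat u$ denote the Lewis weights of the span of the $M$ vectors $(s_jK(\omega_i,y_j))_j$. While the cache has more than $n$ tokens, take a stored token with the smallest $\widehat u_j$ and toss a fair coin. Double $s_j$ on heads, evict the token on tails, and recompute $\widehat u$. The two caches use independent coins.
4. Given a query $x$, write $e_j(c)=K(x,y_j)-\sum_ic_iK(\omega_i,y_j)$. Choose $c$ to minimize $\sum_js_j^2e_j(c)^2/\widehat u_j$ over the first cache.
5. With the weights $\widetilde s$ of the second cache, form
$$\widehat N=\sum_ic_iS_i+\sum_j\widetilde s_je_j(c)v_j,\qquad\widehat D=\sum_ic_iz_i+\sum_j\widetilde s_je_j(c).$$
Return $\widehat N/\widehat D$, clipped entrywise to $[-1,1]$. Return $0$ if $\widehat D\le0$.

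The state consists of $O(M\log(LM/\delta))$ vectors of dimension $d+d_v+1$. Each arrival causes at most two coin tosses per cache on average. We analyze exact Lewis weights and count the state carried between tokens, excluding scratch space.

### 4.2 A guarantee against every summary

Let $F_t\subseteq\mathbb R^t$ be the span of the bank's rows. BASIL attains the residual coverage of this span, although it has discarded the keys needed to compute that quantity.

**Proposition 2 (Causal read-out error).** *Fix the keys and the bank. There is an event $\mathcal G$, determined by the coins and of probability at least $1-\delta$, such that for every $t\le L$, every query, and all values,*

$$\mathbb E\big[\|\widehat o_t(x)-o_t(x)\|\,\mathbf 1_{\mathcal G}\big]\le6\,\Delta(\alpha_t(x)\mid F_t). \tag{9}$$

Applying Proposition 1 to the bank followed by one fresh query gives the main guarantee. Both proofs are in Appendix B.

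**Theorem 2 (One causal algorithm matches every summary).** *Fix any key sequence, query distribution $\mu$, and $t\le L$. Suppose some $B$-bit summary of prefix $t$ has measurable tolerance $\varepsilon$. Then, for all values and every $\gamma\in(0,1)$, BASIL satisfies*

$$\Pr\Big[\|\widehat o_t(x)-o_t(x)\|>\frac{84}{\gamma}\,\varepsilon(x)\Big]\le\frac{B}{d_v(M+1)}+\gamma+\delta. \tag{10}$$

*The probability is over the algorithm and an independent query $x\sim\mu$. If instead $x\sim\nu$ with $\nu\le\kappa\mu$, where $\nu$ may depend on the context, the first term is multiplied by $\kappa$.*

BASIL is given neither $B$ nor $\varepsilon$, so a single run competes with every summary. The competitor may be redesigned for each prefix. Its tolerance may vary across queries and may be exponentially small. In particular, (10) contains no additive Monte Carlo error of order $M^{-1/2}$.

### 4.3 Finite precision and position-dependent queries

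The comparison does not rely on storing real numbers exactly. Appendix C proves the following two extensions.

**Proposition 3 (Finite precision).** *Suppose all logits lie in $[-\beta,\beta]$, and let $\eta\in(0,1)$. A variant of BASIL, with $L+M$ replacing $L$ in (8), stores only copies of input vectors and numbers of $O(\beta+\log(LM/(\eta\delta)))$ bits. It satisfies (10) with $140(\varepsilon+\eta)$ in place of $84\varepsilon$ and $2\delta$ in place of $\delta$.*

Under rotary embeddings, the query at time $t$ has its own distribution $\mu_t$. The natural competitor is then a *recurrent summary*. Its $B$-bit state is updated from the previous state, the new value, and the seed, again with free access to all keys.

**Corollary 2 (Position-dependent queries).** *Let $\ell=\lfloor\log_2L\rfloor+1$, and suppose each $\mu_t$ can be sampled. There is a causal algorithm, running at most $\ell$ copies of BASIL at a time, with the following property. For every $B$-bit recurrent summary with tolerance $\varepsilon(t,x)$, for $t$ uniform on $\{1,\dots,L\}$, and for $x\sim\mu_t$,*

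$$\Pr\Big[\|\widehat o_t(x)-o_t(x)\|>\frac{84\,\ell}{\gamma}\,\varepsilon(t,x)\Big]\le\frac{\ell B}{d_v(M+1)}+\gamma+\ell\delta .$$

## 5 SHARPNESS AND SCOPE

### 5.1 What each component adds

Two examples with $d_v=1$ show that Corollary 1 needs both of its parts.

**Example 1 (A sample without a bank).** Take $2k$ identical keys. Then $\Gamma(\varepsilon)=\log^+(1/\varepsilon)$, and one feature is exact. Suppose a method retains only $k$ tokens, chosen without seeing the values. On random signs, Khintchine's inequality shows that its mean error is at least $1/\sqrt{8k}$. The optimal summary reaches this error with $O(\log k)$ bits.

**Example 2 (A fixed bank without a sample).** Let the keys be the standard basis of $\mathbb R^t$. Take queries $\beta\mathbf 1_T$ with $|T|\ge t/4$ and $\beta$ large. Since $\alpha_j\le4/t$, uniform sampling with random rounding to signs gives $B^\star(\varepsilon)\le\lceil4/\varepsilon^2\rceil$ for every $t$. Now fix any $t/2$ linear features. A vertex $v$ of the intersection of their kernel with the cube has at least $t/2$ entries in $\{\pm1\}$, so at least $t/4$ of these entries agree. The inputs $v$ and $-v$ have the same features, while some query has outputs near $1$ and $-1$.

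### 5.2 The cost of not knowing future keys

A late key can decide which early tokens matter. This forces the first term in (10), up to logarithmic factors and the cost of storing keys (proof in Appendix C.3).

**Proposition 4 (Unavoidable failures).** *Let $r,B'$ be positive integers with $rd_v\le B'$, and let $0<\varepsilon_0\le0.1$. There are a query distribution on $\mathbb R^3$ and a family of key sequences with two properties. Each sequence has a summary with tolerance $\varepsilon_0$ and $B=(r+1)d_v\lceil\log_2(2/\varepsilon_0)\rceil$ bits. Every causal algorithm with $B'$ bits of state has, for some sequence and some values,*

$$\Pr\big[\|\widehat o(x)-o(x)\|>1/4\big]\ge\frac{rd_v}{55B'}\ge\frac{B}{110\,B'\lceil\log_2(2/\varepsilon_0)\rceil}.$$

### 5.3 Comparison scope

Condition (1) asks for accuracy on all bounded values at each query. A summary that exploits a particular distribution of values, or is accurate only on average over queries for each choice of values, can be smaller. Theorem 2 requires a sampleable distribution that dominates the actual queries, and $\kappa$ may be large for retrieval queries. The results concern one head whose inputs do not depend on the algorithm's randomness. We report no experiments and claim no advantage over MINT at equal practical budgets.

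## 6 CONCLUSION

Coverage of the residual left by a feature bank is both necessary and sufficient for compressing attention. It determines the optimal memory of each context at every accuracy, and a bank with a Lewis-weighted token sample attains that memory. When queries can be sampled, BASIL realizes this design causally with logarithmic overhead. Removing that overhead, and the factor $\ell$ in the error of Corollary 2, remains open.

## A PROOFS OF THE MEMORY LAW

### A.1 Comparison of Lewis weights

If $f\in F$ has coordinates $\theta$, then (2) gives

$$\chi_u(f)=\|\theta\|_2,\qquad\theta=\sum_jf_jw_j,\qquad|f_j|\le u_j\chi_u(f).$$

For $u_j>0$, let $f^{(j)}\in F$ have coordinates $w_j$. Then $\chi_u(f^{(j)})=1$ and $f^{(j)}_j=u_j$. We use two tests for a vector $z\ge0$.

*Lower test.* Suppose that for each $j$ with $z_j>0$, some $f\in F$ has $\chi_z(f)\le1$ and $|f_j|\ge z_j$. Then $z\le u$. Indeed, $z_j>0$ implies $u_j>0$. Let $j$ attain $c=\max z_j/u_j$. Its witness satisfies $\chi_u(f)\le\sqrt c$, so $z_j\le u_j\sqrt c$ and $c\le1$.

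*Upper test.* Suppose $z_j>0$ whenever $u_j>0$, and $|f_j|\le z_j\chi_z(f)$ for all $f\in F$ and all $j$. Then $u\le z$. Indeed, let $j$ attain $c=\max u_j/z_j$. Then $\chi_z(f^{(j)})\le\sqrt c$, so $u_j\le z_j\sqrt c$ and $c\le1$.

**Proof of Lemma 1.** For (a), apply the lower test in $F'$ with $z=u$ and witnesses $f^{(j)}$. The claim about $\Delta$ follows because $\|\cdot\|_u$ decreases as $u$ increases. Taking $F'=F$ also proves uniqueness. For (b), use the restrictions of $u$ and $f^{(j)}$.

For (c), split $r=r'+r''$. We have $\|\sum_jr'_jw_j\|_2\le\|r'\|_1$. For a unit vector $\theta$, Cauchy–Schwarz and (2) give $\sum_jr''_j\langle\theta,w_j\rangle\le\chi_u(r'')$.

For (d), let $G=\sum_js_ju_jw_jw_j^\top$. For $c>0$ and $f\in F$ with coordinates $\theta$,

$$\chi_{csu}(sf)^2=\theta^\top G\theta/c. \tag{11}$$

The lower test in $sF$ applies to $z=su/2$, with witnesses $sf^{(j)}/2$. The upper test applies to $z=2su$, since $|s_jf_j|\le s_ju_j\|\theta\|_2\le2s_ju_j\chi_{2su}(sf)$. □

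### A.2 Output volume and the coverage converse

Let $A$ be an $m\times t$ matrix with independent rows spanning $F$. Let $\Theta$ be the $m\times m$ matrix whose rows are their coordinates, and set $V(A)=|\det\Theta|$. Then $V(A)^2$ is the Gram determinant of the rows in the Hilbert norm $\chi_u$. For $m=0$, set $V=1$.

For a set $T$ of $m$ tokens, let $W_T$ have columns $w_j$, $j\in T$, and put

$$P(T)=(\det W_T)^2\prod_{j\in T}u_j .$$

By Cauchy–Binet and (2), $P$ is a probability distribution. The same formula gives $P(j\notin T)=\det(I-u_jw_jw_j^\top)=1-u_j$.

**Volume.** The set $A[-1,1]^t$ has volume $2^m\sum_T|\det A_T|$, where $A_T$ consists of the columns in $T$ (Shephard, 1974). Hadamard's inequality gives $|\det W_T|\le1$. We recover the bound of Ball (1991):

$$\operatorname{vol}\big(A[-1,1]^t\big)=2^mV(A)\sum_T|\det W_T|\prod_{j\in T}u_j\ \ge\ 2^mV(A). \tag{12}$$

**Adding one row.** Append $a\notin F$ to obtain $A^+$, with Lewis weights $u^+$. We claim that

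$$V(A^+)\ge V(A)\,\Delta(a\mid F)/\sqrt{2e}. \tag{13}$$

Lemma 1(a) gives $u^+\ge u$, and counting dimensions gives $\sum_j(u_j^+-u_j)=1$. Choose $f\in F$ to minimize $\rho=\chi_{u^+}(a-f)$, and put $r=a-f$. On the support of $u^+$, which contains that of $r$, set $r''=ru/u^+$ and $r'=r-r''$. Then

$$\chi_u(r'')^2=\sum_j\frac{r_j^2u_j}{(u_j^+)^2},\qquad\|r'\|_1^2\le\sum_j\frac{r_j^2(u_j^+-u_j)}{(u_j^+)^2},$$

where the inequality is Cauchy–Schwarz. The right sides sum to $\rho^2$. Hence $\Delta(a\mid F)\le\sqrt2\,\rho$.

Now $V(A^+)^2$ equals $\rho^2$ times the Gram determinant of the old rows in the norm $\chi_{u^+}$. That determinant is $V(A)^2$ times

$$\det\Big(\sum_j\frac{u_j^2}{u_j^+}w_jw_j^\top\Big)=\sum_TP(T)\prod_{j\in T}\frac{u_j}{u_j^+}\ \ge\ \exp\Big(\sum_ju_j\ln\frac{u_j}{u_j^+}\Big)\ \ge\ e^{-1}.$$

Here $j$ ranges over the support of $u$. The first inequality is Jensen's, as in the Ball–Barthe lemma. The second uses $u_j\ln(u_j/u_j^+)\ge u_j-u_j^+$. This proves (13).

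**Proof of Proposition 1.** Delete every row whose term in (5) is zero. By Lemma 1(a), the remaining terms do not decrease. The remaining $m$ rows have positive residual coverages $\Delta_i$, so they are independent. Let $A$ be their matrix. By (12) and (13),

$$\operatorname{vol}\big(A[-1,1]^t\big)\ge\prod_{i\le m}\frac{2\Delta_i}{\sqrt{2e}}.$$

Draw $O\in\mathbb R^{m\times d_v}$ with independent columns uniform on $A[-1,1]^t$, independently of the seed $\xi$. For each value coordinate, use the minimum-norm preimage in the cube of the corresponding column. The exact answers are then the rows of $O$.

Let $Z$ be the state, and let $h$ denote differential entropy in nats. Since $I(O;Z,\xi)=I(O;Z\mid\xi)\le B\ln2$,

$$h(O\mid Z,\xi)\ge d_v\sum_i\ln\frac{2\Delta_i}{\sqrt{2e}}-B\ln2 .$$

A real random variable $X$ satisfies $h(X)\le\ln(2e\,\mathbb E|X|)$. The estimates $\widehat O$ are functions of $(Z,\xi)$, so

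$$h(O\mid Z,\xi)\le\sum_{i,c}\ln\big(2e\,\mathbb E|O_{ic}-\widehat O_{ic}|\big)\le d_v\sum_i\ln(2e\,\varepsilon_i).$$

The last step uses concavity of the logarithm and the fact that a vector's mean absolute entry is at most its norm $\|\cdot\|$. Combining the two bounds and using $e\sqrt{2e}<7$ proves (5). □

### A.3 The greedy bank and its quantization

The lower bound in Theorem 1 is Proposition 1. For the upper bound, assume $\Gamma(\varepsilon)<\infty$. We construct a summary with tolerance $5\varepsilon$ and at most $10d_v\Gamma(\varepsilon)$ bits.

**Bank.** Start from $F_0=\{0\}$ and put

$$p_k=\sup_{x\in\mathcal X}\frac{\Delta(\alpha(x)\mid F_{k-1})}{\varepsilon(x)}\le2^{\Gamma(\varepsilon)}.$$

If $p_k>4$, choose a query whose ratio is at least $p_k/2$, and add its row to form $F_k$. Otherwise stop, with $m=k-1$. Each step contributes more than 1 to the sum in (6). The process therefore stops, and

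$$m\le g:=\sum_{k\le m}\log_2(p_k/2)\le\Gamma(\varepsilon). \tag{14}$$

Write $F=F_m$ and $u=u(F)$. Every row decomposes as $\alpha(x)=f+r'+r''$, with $f\in F$ and $\|r'\|_1+\chi_u(r'')\le4\varepsilon(x)$.

**Sample.** Draw $J_1,\dots,J_m$ independently from $u/m$, using the seed, and set

$$\widehat o(x)=\sum_jf_jv_j+\sum_{i\le m}\frac{r''_{J_i}}{u_{J_i}}v_{J_i}. \tag{15}$$

If $m=0$, this is zero. The first sum is a linear combination of the bank's outputs. In each value coordinate, the bias is at most $\|r'\|_1$ and the variance is at most $\chi_u(r'')^2$. Hence $\mathbb E\|\widehat o-o\|^2\le16\varepsilon(x)^2$.

**Proof of Corollary 1.** Apply this construction with tolerance $7\varepsilon$. Proposition 1 and (14) give $m\le\Gamma(7\varepsilon)\le B/d_v$. □

**Proof of Theorem 1.** It remains to quantize (15). We treat one value coordinate, so each $v_j$ is a scalar. Round each sampled value independently to $\pm1$, without bias. This costs $m$ bits and preserves the bias and variance bounds.

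Rotate $\mathbb R^m$ so that $F_k$ corresponds to the first $k$ coordinates. Let $\theta$ be the coordinates of $f$. The first sum in (15) is $\langle\theta,\sigma\rangle$, where $\sigma=\sum_ju_jv_jw_j$. Lemma 1(c) gives $\|\sigma\|_2\le\chi_u(uv)\le\sqrt m$.

For $k\le m$, the definition of $p_k$ and Lemma 1(a) provide $f'\in F_{k-1}$ with $\|\alpha(x)-f'\|_u\le p_k\varepsilon(x)$. Applying Lemma 1(c) to $f-f'$ yields

$$\Big(\sum_{i\ge k}\theta_i^2\Big)^{1/2}\le\|f-f'\|_u\le(4+p_k)\varepsilon(x)\le2p_k\varepsilon(x). \tag{16}$$

Round each $p_k^2\sigma_k$ independently and without bias to an adjacent integer $n_k$, and decode $\sigma_k$ as $n_k/p_k^2$. The added variance is at most $\sum_k\theta_k^2/(4p_k^4)$. Group the indices by $p_k\in(2^i,2^{i+1}]$, where $i\ge2$. By (16) at the first index of a group, that group contributes at most $4^{1-i}\varepsilon(x)^2$. The total is at most $\varepsilon(x)^2/3$, so the mean squared error stays below $25\varepsilon(x)^2$.

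Finally, $\sum_k|n_k|/p_k^2\le\|\sigma\|_1+m/16\le2m$. The number of integer vectors satisfying this bound is at most

$$e^{2m}\prod_k\sum_{i\in\mathbb Z}e^{-|i|/p_k^2}\le(3e^2)^m\prod_kp_k^2 .$$

Including the sampled signs, each value coordinate uses at most $m+m\log_2(3e^2)+2(g+m)\le10g$ bits. Equation (14) completes the proof. □

## B ANALYSIS OF BASIL

Fix the keys and the bank. Let $u^t_j,w^t_j$ represent $F_t$ as in (2). Every $u_j^t$ is positive, because some feature is nonzero on each token. By Lemma 1(b), $u_j^t$ is nonincreasing in $t$. Put $\lambda=n/(4M)\ge7\ln(4LM/\delta)>8$.

### B.1 One cache

Give evicted tokens weight $0$ and tokens that have not arrived weight $1$. Define

$$G_t(s)=\sum_{j\le t}s_ju_j^tw_j^t(w_j^t)^\top .$$

For the analysis, an *alarm* occurs the first time that, after an insertion or a toss in some step $t$, the matrix $G_t(s)$ has an eigenvalue outside $[1/2,2]$.

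**Bounded weights.** Suppose token $j$ is tossed in step $\tau$, before any alarm. The cache's Lewis weights sum to at most $M$, so $\widehat u_j\le M/n$. Lemma 1(d) gives $s_ju_j^\tau/2\le\widehat u_j$. The weight after the toss is therefore at most $1/(\lambda u_j^\tau)$.

Fix $t$. Let $\bar s$ be the weights of the first $t$ tokens at the alarm or at the end of step $t$, whichever comes first. Monotonicity in time gives

$$0\le\bar s_j\le b_j:=\max\{1,\ 1/(\lambda u_j^t)\}.$$

Each toss multiplies one weight by $0$ or $2$ with equal probability, and each step ends almost surely. Thus every product of distinct stopped weights is a bounded martingale, and

$$\mathbb E\prod_{j\in T}\bar s_j=1\qquad\text{for all }T\subseteq\{1,\dots,t\}. \tag{17}$$

In particular, the $\bar s_j$ have mean one, are uncorrelated, and have variance at most $b_j-1\le1/(\lambda u_j^t)$. For any vectors $h_j$ in the unit ball of a Hilbert space, it follows that

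$$\mathbb E\Big\|\sum_j(\bar s_j-1)(r_j'+r_j'')h_j\Big\|\le2\|r'\|_1+\frac{\chi_{u^t}(r'')}{\sqrt\lambda}. \tag{18}$$

**Alarm probability.** Given $\bar s$, independently set $s_j^*=b_j$ with probability $\bar s_j/b_j$, and $s_j^*=0$ otherwise. By (17), all $s_j^*$ with $j\in T$ are nonzero with probability $\prod_{j\in T}b_j^{-1}$. The $s_j^*$ are therefore unconditionally independent. Also, $\mathbb E[s^*\mid\bar s]=\bar s$.

We use two facts from Tropp (2012), valid for every real $\vartheta$. Independent symmetric matrices satisfy

$$\mathbb E\operatorname{tr}e^{\vartheta\sum_jX_j}\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{\vartheta X_j}.$$

If $0\preceq X\preceq I/\lambda$, then $\log\mathbb Ee^{\vartheta X}\preceq\lambda(e^{\vartheta/\lambda}-1)\mathbb EX$. The second bound also holds for any deterministic $X\succeq0$, since $\vartheta\le\lambda(e^{\vartheta/\lambda}-1)$.

Each summand of $G_t(s^*)$ is of one of these two types, and their means sum to $I$. Convexity of the trace exponential gives

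$$\mathbb E\operatorname{tr}e^{\vartheta G_t(\bar s)}\le\mathbb E\operatorname{tr}e^{\vartheta G_t(s^*)}\le M\exp\big(\lambda(e^{\vartheta/\lambda}-1)\big).$$

If the alarm occurs in step $t$, then $G_t(\bar s)$ has an eigenvalue outside $[1/2,2]$. Markov's inequality with $\vartheta=\pm\lambda\ln2$ bounds this probability by

$$Me^{-\lambda(2\ln2-1)}+Me^{-\lambda(1-\ln2)/2}\le2Me^{-\lambda/7}.$$

Let $\mathcal G_1,\mathcal G_2$ be the events that the respective caches have no alarm, and put $\mathcal G=\mathcal G_1\cap\mathcal G_2$. Then $\Pr(\mathcal G^c)\le4LMe^{-\lambda/7}\le\delta$.

### B.2 Read-out and normalization

**Proof of Proposition 2.** Fix $t$ and $x$. Write $u=u^t$, $D=\sum_jK(x,y_j)$, $a=\alpha_t(x)$, and $\Delta=\Delta(a\mid F_t)$. Choose $a=f+r'+r''$ with $f\in F_t$ and $\|r'\|_1+\chi_u(r'')=\Delta$. Let $\widehat f\in F_t$ be the row fitted in step 4, divided by $D$, and put $g=\widehat f-f$.

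The vector $sg$ is the orthogonal projection of $s(r'+r'')$ onto $sF_t$ in the norm $\chi_{\widehat u}$. By (2), the coordinates of such a projection are the sum appearing in Lemma 1(c). Applied in $sF_t$, that lemma gives

$$\chi_{\widehat u}(sg)\le\|sr'\|_1+\chi_{\widehat u}(sr'').$$

On $\mathcal G_1$, Lemma 1(d) gives $su/2\le\widehat u\le2su$, and (11) then gives $\chi_{\widehat u}(sg)\ge\chi_u(g)/2$. Hence

$$\chi_u(g)\le2\sum_js_j|r_j'|+2\sqrt2\Big(\sum_js_j(r_j'')^2/u_j\Big)^{1/2}.$$

On $\mathcal G_1$ we have $s=\bar s$, and $\mathbb E\bar s_j=1$. Therefore

$$\mathbb E[\chi_u(g)\mathbf 1_{\mathcal G_1}]\le2\sqrt2\,\Delta. \tag{19}$$

Next, step 5 gives

$$\widehat N/D-o=\sum_j(\widetilde s_j-1)(r'_j+r''_j-g_j)v_j .$$

The same identity holds for $\widehat D/D-1$, with $1$ in place of $v_j$. Condition on the first cache and apply (18) to the second. With (19) and $\lambda>8$, we obtain

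$$\mathbb E\big[\|\widehat N/D-o\|\mathbf 1_{\mathcal G}\big]\le3\Delta,\qquad\mathbb E\big[|\widehat D/D-1|\mathbf 1_{\mathcal G}\big]\le3\Delta. \tag{20}$$

It remains to divide. In one value coordinate, write $p=\widehat N/D$ and $q=\widehat D/D$. We claim that

$$|\widehat o-o|\le|p-o|+|q-1|. \tag{21}$$

If $q\le0$, then $|\widehat o-o|\le1\le|q-1|$. If $q>0$ and $|p|\le q$, then $\widehat o-o=(p-o)+\widehat o(1-q)$. If $p>q>0$, then $0\le1-o\le(1-q)+(p-o)$, and the case $p<-q<0$ is symmetric. Equations (20) and (21) prove (9). □

### B.3 A random bank covers most queries

**Proof of Theorem 2.** Put $\omega_{M+1}=x$, and let $F^{(i)}$ be the span of $\alpha_t(\omega_1),\dots,\alpha_t(\omega_i)$. Define

$$\psi(x,F)=\log^+\frac{\Delta(\alpha_t(x)\mid F)}{7\varepsilon(x)}.$$

Proposition 1 gives $\sum_{i\le M+1}\psi(\omega_i,F^{(i-1)})\le B/d_v$ for every draw. The $i$th term has the same distribution as $\psi(x,F^{(i-1)})$, which is at least $\psi(x,F_t)$ by Lemma 1(a). Hence

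$$\Pr\big[\Delta(\alpha_t(x)\mid F_t)>14\varepsilon(x)\big]\le\mathbb E\,\psi(x,F_t)\le\frac B{d_v(M+1)}. \tag{22}$$

Under $\nu\le\kappa\mu$, this probability grows by at most the factor $\kappa$. Now condition on a bank and query for which $\Delta\le14\varepsilon(x)$. By (9) and Markov's inequality, the error exceeds $84\varepsilon(x)/\gamma$ with probability at most $\gamma+\delta$. □

## C EXTENSIONS AND THE CAUSAL LOWER BOUND

### C.1 Finite precision

**Proof of Proposition 3.** Let $\zeta=\eta e^{-\beta}$ and prepend $M$ dummy tokens. Feature $i$ has kernel value $\zeta$ on dummy $i$ and zero on the other dummies. Queries have kernel value zero on all dummies. Dummies take part in eviction and fitting, but contribute zero to every numerator and denominator sum. Appendix B.1 and equations (19)–(21) still apply.

Every true normalizer is at least $e^{-\beta}$. Thus a normalized feature row has a dummy entry of at most $\eta$. By ignoring dummy values, the competitor answers these extended rows with tolerance $\varepsilon+\eta$. Both $F^{(i-1)}$ and its Lewis weights vanish on dummy $i$, so setting that entry of row $i$ to zero cannot increase its residual coverage. The proof of (22) therefore holds with $\varepsilon+\eta$.

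The dummy entries of $a-\widehat f$ are $-\zeta c_i/D$. Since the Lewis weights sum to at most $M$,

$$\zeta\|c\|_1/D\le\|a-\widehat f\|_1\le\sqrt M\,\|a-\widehat f\|_u .$$

By (19), $\mathbb E[\|a-\widehat f\|_u\mathbf 1_{\mathcal G}]\le4\Delta$. Round each update of $z_i$ and $S_i$ to a grid of spacing $\zeta/(L\sqrt M)$. Each stored entry then has error at most $\zeta/(2\sqrt M)$. This adds at most $2\Delta$ to each bound in (20), so $6\Delta$ becomes $10\Delta$. The entries have magnitude at most $Le^\beta+1$, which gives the stated word length.

Each cache weight is a nonnegative martingale starting at 1. By Doob's inequality, all weights stay below $2(L+M)/\delta$, except with probability $\delta$. We count an overflow as a failure. □

### C.2 Position-dependent queries

**Proof of Corollary 2.** For $1\le i\le L$, let $2^k$ be the largest power of two dividing $i$. Define integer intervals

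$$I_i=(i-2^k,\,i],\qquad J_i=[i,\,i+2^k)\cap[1,L].$$

By the binary expansion of $t$, the blocks $I_i$ with $t\in J_i$ partition $[1,t]$, and there are at most $\ell$ of them.

Run one copy of BASIL on each $I_i$ and discard it after $J_i$. At most one copy for each $k$ is alive at any time. Draw each feature of copy $i$ by choosing $t'$ uniformly from $J_i$ and then sampling $\mu_{t'}$. At time $t$, add the numerators and denominators of the copies with $t\in J_i$, and divide as in step 5.

Set all values outside $I_i$ to zero. The competitor's state at time $i$ is then a $B$-bit summary for the restricted rows $\alpha_t(x)|_{I_i}$, $t\in J_i$, with tolerance $\varepsilon(t,x)$. Its decoder simulates the zero inputs up to time $t$. Each restricted row is proportional to the corresponding kernel row on $I_i$, so the sampled rows span the bank's space.

Let $\Delta_i$ be the residual coverage of the restricted query row. By the argument for (22), $\Pr[\Delta_i>14\varepsilon\mid t\in J_i]\le B/(d_v(M+1))$. Since $\sum_i|J_i|\le\ell L$, some block in use violates this bound with probability at most $\ell B/(d_v(M+1))$. Some block in use has an alarm with probability at most $\ell\delta$.

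Equation (20) is homogeneous in the row, so it applies to each block with the full normalizer $D$. If every $\Delta_i\le14\varepsilon$, summing over blocks and using (21) bounds the expected error on the no-alarm event by $84\ell\varepsilon$. Markov's inequality finishes the proof. □

### C.3 A late key selects the relevant tokens

**Proof of Proposition 4.** Let $H=\lceil10B'/(rd_v)\rceil\le11B'/(rd_v)$ and $N=Hr$. Place $N$ equally spaced points $p_i$ on the unit circle, and divide them into $H$ arcs of $r$ consecutive points. Queries are uniform on $x_i=(p_i,1)$. The first $N$ keys are $y_j=\beta(p_j,0)$.

A line separates each arc $h$ from the remaining points. Hence some affine function $g_h$ is at most $0$ on the points of the arc and at least $2$ on the others. Sequence $h$ ends with the key whose logit against $x_i$ is $\beta g_h(p_i)$.

For large $\beta$, the output $o(x_i)$ is within $\varepsilon_0/2$ of $v_i$ when $p_i$ lies in arc $h$. Otherwise it is within $\varepsilon_0/2$ of $v_{N+1}$. Storing these $r+1$ values to accuracy $\varepsilon_0/2$ gives the claimed summary.

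Now draw the first $N$ values as independent uniform sign vectors, and set $v_{N+1}=0$. A causal algorithm's state after $N$ tokens does not depend on $h$. For each $i$, continue from this state with the arc containing $p_i$, ask query $x_i$, and take the signs of the answer as a guess for $v_i$. Let $\pi$ be the expected fraction of wrong signs. Fano's inequality gives

$$B'\ge Nd_v\big(1-H_2(\pi)\big),$$

where $H_2$ is binary entropy. Since $Nd_v\ge10B'$, we get $H_2(\pi)\ge0.9$ and $\pi>0.3$.

For uniform $i$, at least a tenth of the signs are therefore wrong with probability at least $1/5$. In that case, the error is at least $\sqrt{0.1}-0.05>1/4$. A uniform query lies in an independent uniform arc with probability $1/H$. The overall failure probability is thus at least $1/(5H)\ge rd_v/(55B')$, and some fixed arc and values attain it. □
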